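# Inferable Signaling to Interacting Receivers: From Polynomial to Exponential Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information design usually assumes that receivers know the sender's signaling scheme. We study several receivers who must infer a fixed scheme, each best responding to the states and opponents' actions that accompanied their signal in the past. We consider games with binary actions, strategic complements, a sender who prefers more action, and a state in which acting is dominant. For every graph of influence among the receivers, we determine the sender's worst-case loss at round $k$, relative to the known-commitment value under the least favorable equilibrium. If the graph is acyclic and its longest path has $n$ vertices, the loss is of order $k^{-1/(n+1)}$, up to a logarithmic factor. If the graph has a cycle, the loss is $\Theta(\log\log k/\log k)$. In particular, there is a game with two receivers, two actions and two states in which every fixed scheme needs $(1/\epsilon)^{\Omega(1/\epsilon)}$ rounds to come within $\epsilon$ of the known-commitment value. Finally, a sender who may rename each signal once needs only polynomially many rounds. Full proofs are in the appendix.

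## I. Introduction

Information design asks how a sender who observes a state should signal to self-interested receivers [2], [3]. The standard model tells the receivers the scheme. Users of traffic advisories or public alerts, however, have only their experience of what each signal has meant.

Probine, Karabag, and Topcu [1] formalize this *inference setting* for one receiver. For schemes whose posteriors avoid decision boundaries, they bound the sender's loss at round $k$ by a multiple of $k^{-1/2}$. They also show that persuasion can need polynomially more samples than Stackelberg commitment. These results suggest that experience can replace knowledge of the scheme at polynomial cost.

We ask whether this remains true when the receivers' payoffs depend on one another. A signal then conveys both the state and what the others will do, and the second meaning changes while everyone learns.

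We answer the question for binary-action supermodular games with a monotone sender and a dominance state, the class studied in [4]. The worst-case cost depends on who influences whom.

| Influence among receivers | Worst-case rounds for loss $\epsilon$ |
|---|---|
| None | $\tilde\Theta(\epsilon^{-2})$ |
| Acyclic, longest path with $n$ vertices | $\tilde\Theta(\epsilon^{-(n+1)})$ |
| Any cycle | $(1/\epsilon)^{\Theta(1/\epsilon)}$ |

The lower bounds are our main contribution. Each holds in a fixed two-state game, for every fixed scheme with any finite number of signals. They hold even if the receivers initially expect each other to do what the sender wants. The best and worst equilibrium benchmarks coincide in these games, so the loss is due to inference alone.

We then show that the exponential cost comes from keeping a fixed vocabulary. Renaming each signal once makes the cost polynomial, although every round conveys the same information as before.

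### A. Related work

*1) Commitment to learning agents:* Inferability has been studied for one follower [5] and one receiver [1]. Lin and Chen [6] treat one no-regret receiver. Yorulmaz and Başar [7] steer several learners using recommendations and payments. Our sender has only a fixed scheme.

*2) Information design with complementarities:* Morris, Oyama, and Takahashi [4] characterize the known-commitment value under the least favorable equilibrium through *sequential obedience*; see also [8]. Their schemes stagger the receivers' signals, as in the electronic mail game [9]. Fact 1 below is theirs, and Lemma 2(a) is a finite variant of their construction. Adaptive learning is known to follow such contagion in the limit [10], [11]. We determine the optimal rate.

*3) Slow fictitious play:* Fictitious play and related rules can take time exponential in the size of the game [12], [13], [14]. Wu, Xu, and Yao [12] identify the inertia of old observations as the cause and remove it by discounting. The same inertia drives our bounds, and renaming is a sender-side analogue of their remedy. Those works construct large games to be slow. Here the game is fixed and the sender chooses the information structure to be fast, so a lower bound must cover every structure, including those that exploit sampling noise.

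## II. Preliminaries

We write $[N]=\{1,\dots,N\}$ and $\mathbb 1\{\cdot\}$ for an indicator. Logarithms are natural.

**Monotone games.** A state $\omega$ is drawn from a prior $\mu$ on a finite set $\Omega$. Each receiver $i\in[N]$ either *acts* or *abstains*, and $A\subseteq[N]$ is the set of those who act. Receiver $i$ gains $d_i(\omega,A)\in[-1,1]$ from acting rather than abstaining, where $d_i$ ignores whether $i\in A$. The sender gets $u_S(\omega,A)\in[0,1]$.

We call the game *monotone* if $u_S$ and all $d_i$ are nondecreasing in $A$, and some state $\bar\omega$ satisfies
$$\eta:=\mu(\bar\omega)\min_i d_i(\bar\omega,\emptyset)>0 .$$
The *influence graph* has an arc from $i'$ to $i$ if, in some state, $d_i$ depends on the action of $i'$.

**Known commitment.** A scheme $\pi$ maps each state to a distribution on profiles of private signals, taken from finite sets. We regard signals of different receivers as distinct and discard signals of probability zero. Let $BPR(\pi)$ be the sender's lowest payoff over Bayes–Nash equilibria, and let $OPT=\sup_\pi BPR(\pi)$.

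A *plan* is a distribution $\nu$ on pairs $(\omega,\gamma)$, where $\omega\sim\mu$ and $\gamma$ is an ordered list of distinct receivers. Its value is $\mathbb E_\nu[u_S(\omega,\gamma)]$. Let $\gamma^{<i}$ be the set of receivers listed before $i$. The plan is *sequentially obedient* if
$$\mathbb E_\nu\big[\mathbb 1\{i\in\gamma\}\,d_i(\omega,\gamma^{<i})\big]\ge0\quad\text{for all }i. \tag{1}$$

**Fact 1** ([4]). *Every monotone game has a sequentially obedient plan of value at least $OPT$.*

## III. Setting and Problem Statement

We extend the model of [1] to several receivers. The sender fixes $\pi$. In each round, a state and signals are drawn afresh, and each receiver sees their own signal and chooses an action. The state and the actions are then revealed.

As in [1], each signal comes with one initial sample of the state from its posterior, independent of the later rounds. The receiver pairs this sample with an arbitrary *initial conjecture* about who else acts.

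The *score* $G_s(t)$ of a signal $s$ of receiver $i$ is the sum of $d_i$ over the initial sample and those of the first $t$ rounds in which $s$ was sent. On seeing $s$ in round $t+1$, the receiver acts if $G_s(t)>0$ and abstains if $G_s(t)<0$. This is the best response to the empirical distribution conditional on $s$. Ties may be broken by any rule based on the past. All our results hold for all initial conjectures and tie-breaking rules.

We say that a signal *acts* in a round if its receiver would act on seeing it. This event is independent of that round's draw.

Let $IR_k(\pi)$ be the sender's expected payoff in round $k$, and define
$$\mathsf{GAP}_k=OPT-\sup_\pi IR_k(\pi).$$

**Problem 1.** For a given influence graph, how large can $\mathsf{GAP}_k$ be?

**Problem 2.** Which schemes attain the best rate, and what additional freedom lets the sender improve it?

## IV. Upper bounds on the loss under inference

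We use schemes that the receivers can learn one level at a time.

**Definition 1** (Ladder). A scheme is an $(L,\kappa)$-*ladder*, with $\kappa>0$, if some of its signals carry a level in $[L]$, at most one per receiver and level, and every signal $s$ of receiver $i$ with level $\ell$ satisfies
$$\mathbb E\big[\mathbb 1\{s\text{ is sent}\}\,d_i(\omega,A_{<\ell})\big]\ge\kappa. \tag{2}$$
Here $A_{<\ell}$ is the set of receivers whose signal has a level below $\ell$. The ladder's *value* is $\mathbb E[u_S(\omega,A_{<L+1})]$.

**Lemma 1.** *In a monotone game, let $\pi$ be an $(L,\kappa)$-ladder of value $V$. For $\epsilon\in(0,1)$, let*
$$T=\Big\lceil \frac8{\kappa^2}\log\frac{9NL}{\kappa^2\epsilon}\Big\rceil .$$
*Then $BPR(\pi)\ge V$, and $IR_k(\pi)\ge V-\epsilon$ for all $k>T\lceil 8/\kappa\rceil^{L-1}$.*

Each level multiplies the learning time, because it must outweigh the data collected before the lower levels settled.

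**Lemma 2.** *In a monotone game, take a sequentially obedient plan of value $V$ and $\epsilon\in(0,1)$.*

*(a) There is an $(L,\eta\epsilon/(2L))$-ladder of value at least $V-\epsilon$, with $L=\mathcal O(N/(\eta\epsilon))$ and at most $L+1$ signals per receiver.*

*(b) If the influence graph is acyclic and its longest path has $n$ vertices, there is an $(n,\eta\epsilon)$-ladder of value at least $V-\epsilon$, with at most two signals per receiver.*

Applying both lemmas with $\epsilon/2$ to the plan of Fact 1 gives the following bounds. They do not depend on the number of states.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every monotone game and $\epsilon\in(0,1/2]$. Let $x=N/(\eta\epsilon)$.*

*(a) Some scheme has $IR_k\ge OPT-\epsilon$ for all $k\ge x^{Cx}$.*

*(b) If the influence graph is acyclic and its longest path has $n$ vertices, some scheme has $IR_k\ge OPT-\epsilon$ for all $k\ge (C/(\eta\epsilon))^{n+1}\log x$.*

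## V. Sample complexity lower bounds

### A. Games in which each receiver waits for another

We give the prosecutor of [2] a jury that must be unanimous.

**Definition 2** (Jury games). There are $n$ receivers and two states, $\omega\in\{+1,-1\}$, with $\mu(+1)=q\in(0,1/2]$. The sender gets $1$ if all receivers act and $0$ otherwise.

- In the *path jury*, each receiver $i\ge2$ *relies on* receiver $i-1$ in state $+1$.
- In the *cycle jury*, where $n\ge2$, receiver $1$ additionally relies on receiver $n$ in state $-1$.

The gains are
$$d_i(\omega,A)=\omega-\tfrac12\,\mathbb 1\{\text{in state }\omega,\ i\text{ relies on a receiver outside }A\}.$$

Scaling the gains by $2/3$ changes no decision and gives a monotone game with $\bar\omega=+1$.

In both games $OPT=2q$. In any equilibrium, receiver $1$ has nonnegative expected gain when acting, and so acts with probability at most $2q$. Conversely, consider the plan that lists $(1,\dots,n)$ in state $+1$, lists $(n,\dots,1)$ on mass $q$ of state $-1$, and otherwise lists nobody. It satisfies (1) and has value $2q$, so Lemmas 1 and 2 give $OPT\ge2q$. The value would therefore be the same if the sender could select the equilibrium.

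### B. Lower bounds for all schemes

**Theorem 2.** *For each $n$ and $q$ there are $c,\epsilon_0>0$ such that the following holds. Suppose $0<\epsilon\le\epsilon_0$ and some scheme has $IR_k(\pi)\ge 2q-\epsilon$.*

*(a) In the path jury, $k\ge c\,\epsilon^{-(n+1)}$.*

*(b) In the cycle jury, $k\ge(1/\epsilon)^{c/\epsilon}$.*

*Proof roadmap:* Lemma 3 shows that near-optimal schemes leave the receivers almost indifferent. Lemma 4 shows that an almost indifferent signal often abstains early on, and is slow to recover from others' abstentions. This suffices for the path.

For the cycle, Lemma 5 shows that a typical signal settles later than the signals it relies on, by $\Omega(\log(1/\epsilon))$ in logarithmic time. Around the cycle these differences cancel, except on mass $\mathcal O(\epsilon)$. Logarithmic time must therefore span $\Omega(\epsilon^{-1}\log(1/\epsilon))$.

Fix a scheme. Let $p_s$ be the probability of signal $s$, and let $p_s^\pm$ be the joint probability of $s$ and state $\pm1$. Call $s$ *live* if $p_s^+>p_s^-$, and define its *margin* as $\delta_s=(p_s^+-p_s^-)/p_s$. Let $U_i$ be the set of live signals of receiver $i$, and let $U=\bigcup_iU_i$. Let $f_s(t)$ be the probability that $s$ abstains in round $t$.

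Let $w_{rs}$ be the probability that, in one round, both $r$ and $s$ are sent and the receiver of $s$ relies on the receiver of $r$. Put $w_s=\sum_rw_{rs}$. For a receiver who relies on someone, $w_s\in\{p_s^+,p_s^-\}$.

**Lemma 3.** *In either jury game, suppose $0<\epsilon<q^2$ and $IR_k(\pi)\ge2q-\epsilon$. Then $k\ge3$ and, for every $i$,*
$$\sum_{s\in U_i}p_s\big(\delta_s+f_s(k)\big)\le\epsilon,\qquad \sum_{s\in U_i}p_s^+\ge q-4\epsilon,\qquad \sum_{r\in U_i}\sum_{s\notin U}w_{rs}\le9\epsilon .$$

Let $B_s(t)$ count the rounds up to $t$ in which $s$ was sent and its receiver relied on someone who abstained. When $w_s>0$, define
$$b_s(t):=\frac{\mathbb E B_s(t)}{w_st}=\sum_r\frac{w_{rs}}{w_s}\cdot\frac1t\sum_{j=1}^tf_r(j). \tag{3}$$

**Lemma 4.** *In either jury game, let $s$ be live, and drop the subscript $s$.*

*(a) For all $t\ge0$, $f(t+1)\ge\frac14-\delta\sqrt{(1+pt)/2}$. In particular, $f(t+1)\ge\frac18$ if $\delta^2(1+pt)\le\frac1{32}$.*

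*(b) Suppose the receiver of $s$ relies on someone, $\delta\le\frac18$, $1\le t\le t'$ and $pt'\ge1$. Then some random variable $\xi\ge0$ satisfies*
$$\frac{B(t)}{wt}\le\mathbb 1\{G(t')<0\}+\xi,\qquad \mathbb E\xi\le\frac{t'}t\Big(6\delta+\frac{15}{\sqrt{pt'}}\Big).$$
*In particular, $f(t'+1)\ge b(t)-\mathbb E\xi$.*

We measure how late a signal settles by its *delay*
$$\tau_s=\sum_{t=1}^k\frac1t\min\Big\{\frac18,\,f_s(t)\Big\}.$$
For $k\ge3$, we have $0\le\tau_s\le\log k$. The cap at $1/8$ makes a signal of small margin count as fully unsettled while it has few observations, even if it often acts by luck.

**Lemma 5.** *There are absolute constants $c_0,C_0,R_0>0$ such that, in the cycle jury with $k\ge3$, every live signal satisfies*
$$w_s\tau_s-\sum_rw_{rs}\tau_r\ \ge\ -C_0\,p_s(1+\delta_s\log k).$$
*If $R\ge R_0$ and $\delta_s,f_s(k)\le R^{-4}$, the right side can be increased by $c_0\,p_s\log R$.*

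### C. Comparing influence graphs

The two theorems answer Problem 1.

**Corollary 1.** *Fix a directed graph $\mathcal I$ on $[N]$ without loops, and consider the monotone games whose influence graph is contained in $\mathcal I$. The following hold as $k\to\infty$, with constants depending on the game.*

*(a) If $\mathcal I$ is acyclic and its longest path has $n$ vertices, every such game has $\mathsf{GAP}_k\le\mathcal O\big((\log k/k)^{1/(n+1)}\big)$, and some such game has $\mathsf{GAP}_k\ge\Omega\big(k^{-1/(n+1)}\big)$.*

*(b) If $\mathcal I$ has a cycle, every such game has $\mathsf{GAP}_k\le\mathcal O(\log\log k/\log k)$, and some such game has $\mathsf{GAP}_k\ge\Omega(\log\log k/\log k)$.*

## VI. Designing schemes that avoid the exponential cost

The ladders of Lemma 2 attain the upper bounds above. They are explicit given an optimal plan, which solves a linear program with constraints (1). For fixed $N$, this program has size polynomial in $|\Omega|$.

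By Theorem 2, a better worst-case rate on cyclic graphs requires leaving the class of fixed schemes. A small departure suffices. Take the ladder of Theorem 1(a), with the corresponding $T$ from Lemma 1. Send each signal of level $\ell$ under a temporary name during the first $(\ell-1)T$ rounds, and under a permanent name afterwards. The receivers learn as before, keeping one score per name.

**Proposition 1.** *In every monotone game and for $\epsilon\in(0,1/2]$, the renamed ladder has $IR_k\ge OPT-\epsilon$ for all $k>LT$, where*
$$LT=\mathcal O\Big(\frac{N^3}{(\eta\epsilon)^5}\log\frac N{\eta\epsilon}\Big).$$

The schedule is set in advance, and every round uses the same scheme up to names. Receivers who knew the commitment would be unaffected by it.

## VII. Conclusion

In monotone binary-action games, receivers who learn from experience eventually give the sender at least the known-commitment value, up to any desired loss. The worst-case time is polynomial without cycles of influence and exponential with them. Renaming each signal once restores a polynomial bound.

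Our lower bounds are worst-case statements about empirical best response, and they use jurors with equal thresholds. The exact rate of an individual game, the logarithmic factor in the acyclic case, and other learning rules remain open.

## Appendix: Expanded proofs

### Proof of Fact 1

Fix $\pi$ and start with all signals abstaining. While some abstaining signal has positive expected gain, switch one such signal to acting. By monotonicity, switched signals keep a positive gain. The process therefore ends in an equilibrium, whose payoff is at least $BPR(\pi)$.

In each realization, list the acting receivers in the order in which their signals switched. Summing the gains at switching over the signals of receiver $i$, weighted by their probabilities, gives (1). The sequentially obedient plans form a compact set, so one has value at least $\sup_\pi BPR(\pi)$. ∎

### Proof of Lemma 1

By (2), monotonicity and induction on the level, every signal with a level acts in every equilibrium. Hence $BPR(\pi)\ge V$.

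For a signal $s$ with a level, let $X_j^s\in[-1,1]$ be the variable inside the expectation in (2), evaluated in round $j$. These variables are i.i.d. over $j$, with mean at least $\kappa$. Hoeffding's inequality gives
$$\mathbb P\Big[\sum_{j\le t}X_j^s<\frac{\kappa t}2\text{ for some }t\ge T\Big]\le\sum_{t\ge T}e^{-\kappa^2t/8}\le\frac9{\kappa^2}e^{-\kappa^2T/8}\le\frac\epsilon{NL}. \tag{4}$$
So with probability at least $1-\epsilon$, none of these events occurs. Assume this.

Put $t_0=0$ and $t_\ell=T\lceil8/\kappa\rceil^{\ell-1}$ for $\ell\ge1$. We claim that signals of level $\ell$ act in all rounds after $t_\ell$. Suppose this holds for the lower levels, and let $s$ have level $\ell$. Round $j$ adds at least $X_j^s$ to the score if $j>t_{\ell-1}$, and at least $X_j^s-2$ otherwise. For $t\ge t_\ell$,
$$G_s(t)\ge\kappa t/2-2t_{\ell-1}-1>0,$$
which proves the claim.

Thus, for $k>t_L$, all signals with a level act in round $k$ with probability at least $1-\epsilon$. That event is independent of the draw in round $k$, so $IR_k(\pi)\ge(1-\epsilon)V\ge V-\epsilon$. ∎

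### Proof of Lemma 2

(a) Let $M=\lceil4N/(\eta\epsilon)\rceil$ and $L=M+N-1$. Let $E=[N]\cup\{M+1,\dots,L\}$, which has fewer than $2N$ elements. Each receiver has signals $0,\dots,L$. Signal $\ell\ge1$ has level $\ell$, and signal $0$ has none. The scheme has two branches.

- With probability $1-\epsilon$, draw $\gamma$ from the plan given $\omega$, and draw $z$ uniformly from $\{0,\dots,M-1\}$. Send $z+\rho$ to the receiver in position $\rho$ of $\gamma$, and send $0$ to unlisted receivers.
- With probability $\epsilon$, send $0$ to everyone if $\omega\ne\bar\omega$. If $\omega=\bar\omega$, send everyone the same level, drawn uniformly from $[L]$ or from $E$ according to a fair coin.

The value is at least $(1-\epsilon)V$. Writing $\rho_i$ for the position of $i$, the first branch contributes
$$\frac{1-\epsilon}M\,\mathbb E_\nu\big[\mathbb 1\{i\in\gamma,\ 0\le\ell-\rho_i<M\}\,d_i(\omega,\gamma^{<i})\big]$$
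to (2). For $\ell\notin E$, the condition on $\rho_i$ always holds, and (1) makes this term nonnegative. For $\ell\in E$, the term is at least $-1/M$.

The second branch contributes at least $\eta\epsilon/(2L)$ at every level. At levels in $E$, it contributes at least a further $\eta\epsilon/(4N)\ge1/M$.

(b) With probability $1-\epsilon$, draw $\gamma$ and send $1$ to its members and $0$ to the others. With probability $\epsilon$, send everyone $\mathbb 1\{\omega=\bar\omega\}$. The value is again at least $(1-\epsilon)V$.

Let the level $\ell$ of receiver $i$'s signal $1$ be the number of vertices on the longest path ending at $i$. Everyone who influences $i$ has a lower level. In the first branch, therefore,
$$d_i(\omega,A_{<\ell})=d_i(\omega,\gamma)\ge d_i(\omega,\gamma^{<i}),$$
and the contribution to (2) is nonnegative by (1). The second branch contributes at least $\eta\epsilon$. ∎

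### Proof of Lemma 3

Let $W_s(t)$ be the sum of the states observed with signal $s$ through round $t$, including the initial sample. For any initial conjecture,
$$G_s(t)\le W_s(t)-\tfrac12B_s(t). \tag{5}$$
The number of terms in $W_s(t)$ is $m\sim1+\mathsf{Bin}(t,p_s)$. Given $m$, they are i.i.d. signs, positive with probability $y_s=p_s^+/p_s$.

If $k\le2$, a signal acts only if one of at most two samples is positive. Summing over the signals of one receiver and using Jensen's inequality gives
$$IR_k\le\sum_sp_s(2y_s-y_s^2)\le2q-q^2.$$
Hence $k\ge3$.

We next bound how often a signal that is not live acts. We use the fact that a binomial distribution puts mass at most $1/2$ on any value other than its two extremes. Indeed, the product of the two neighboring masses is at least a quarter of the square of that mass, so their sum is at least that mass.

Let $Z_m$ be a sum of $m$ independent signs, each positive with probability $y\le1/2$. For odd $m$,
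$$\mathbb P[Z_{m+2}>0]-\mathbb P[Z_m>0]=y(2y-1)\,\mathbb P[Z_m=-1]\le0,$$
so $\mathbb P[Z_m\ge0]\le y$. For even $m$,
$$\mathbb P[Z_m\ge0]=\mathbb P[Z_{m-1}>0]+y\,\mathbb P[Z_{m-1}=-1].$$
This is at most $2y$ for $m=2$ and at most $3y/2$ for $m\ge4$. For $t=k-1\ge2$, we also have $\mathbb P[m=2]\le1/2$. By (5),
$$p_s(1-f_s(k))\le\tfrac74p_s^+\quad\text{for }s\notin U. \tag{6}$$

Let $P_i\ge IR_k$ be the probability that receiver $i$ acts in round $k$. Summing over the signals of $i$,
$$\sum_s\big[2p_s^+-p_s(1-f_s(k))\big]=2q-P_i\le\epsilon .$$
A live signal contributes $p_s(\delta_s+f_s(k))$ to this sum. By (6), any other signal contributes at least $p_s^+/4$. This gives the first two inequalities and $P_i\le2q$. Together with (6), it also shows that a given receiver acts on a signal outside $U$ with probability at most $7\epsilon$.

At most one receiver $i'$ relies on $i$. Suppose that, in round $k$, the signal of $i$ is live and that of $i'$ is not. Then $i$ abstains on a live signal, or $i'$ acts on a signal outside $U$, or $i$ acts while $i'$ abstains. These events have probability at most $\epsilon$, $7\epsilon$ and $P_i-IR_k\le\epsilon$, respectively. The third inequality follows. ∎

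### Proof of Lemma 4

(a) A sum of $m\ge1$ fair signs is negative with probability at least $1/4$. A sign of mean $\delta$ has KL-divergence at most $\delta^2$ from a fair sign. By Pinsker's inequality,
$$\mathbb P[W(t)<0\mid m]\ge\tfrac14-\delta\sqrt{m/2}.$$
Since $\mathbb Em=1+pt$, the claim follows from Jensen's inequality and (5).

(b) Let $Q(t)\sim\mathsf{Bin}(t,w)$ count the rounds in which $s$ was sent and its receiver relied on someone. Define
$$\xi=\frac{|Q(t)-wt|+2|W(t')|}{wt}.$$
If $G(t')<0$, the inequality follows from $B(t)\le Q(t)$. Otherwise, (5) gives $B(t)\le B(t')\le2W(t')$, and it follows again.

For the expectation, use $w\ge(1-\delta)p/2\ge p/3$ together with
$$\mathbb E|Q(t)-wt|\le\sqrt{pt'},\qquad \mathbb E|W(t')|\le1+\delta pt'+\sqrt{pt'}\le\delta pt'+2\sqrt{pt'}.\qquad∎$$

### Proof of Lemma 5

We drop the subscript $s$. If $\delta>1/8$, then $\sum_rw_{rs}\tau_r\le8p\delta\log k$, which suffices. Assume $\delta\le1/8$, so that $p/3\le w\le p$.

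*Step 1: the general bound.* For $1\le t<k$, define
$$D(t)=\min\{\tfrac18,f(t+1)\}-\min\{\tfrac18,b(t)\}.$$
By (3) and concavity of the minimum,
$$\sum_{t=1}^{k-1}\frac{\min\{\frac18,b(t)\}}{t+1}\ge\sum_r\frac{w_{rs}}w\sum_{j=1}^k\min\{\tfrac18,f_r(j)\}\Big(\frac1j-\frac1k\Big)\ge\sum_r\frac{w_{rs}}w\tau_r-1 .$$
Therefore
$$\tau-\sum_r\frac{w_{rs}}w\tau_r\ge-1+\sum_{t=1}^{k-1}\frac{D(t)}{t+1}. \tag{7}$$

Let $\zeta(t)=6\delta+15/\sqrt{pt}$ if $pt\ge1$, and $\zeta(t)=0$ otherwise. Then $D(t)+\zeta(t)\ge0$ for every $t$. This follows from Lemma 4(a) when $pt<1$, and from Lemma 4(b) with $t'=t$ otherwise.

Since $\frac1{(t+1)\sqrt t}\le\frac2{\sqrt t}-\frac2{\sqrt{t+1}}$, we have
$$\sum_{t=1}^{k-1}\frac{\zeta(t)}{t+1}\le30+6\delta\log k .$$
With (7), this proves the first claim. For the second, it suffices to show that, for large $R$,
$$\sum_{t=1}^{k-1}\frac{D(t)+\zeta(t)}{t+1}\ge2^{-17}\log R. \tag{8}$$
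All terms are nonnegative, so we may restrict the sum to any set of rounds.

*Step 2: delay caused by sampling noise.* Let $t_0=\lceil R^4/p\rceil$. By Lemma 4(a), $f(t+1)\ge1/8$ whenever $pt\le R^6$. Since $f(k)<1/8$, we have $k-1>R^6/p$.

Suppose $b(t)\le1/16$ for all $t_0\le t<k$. Then $D(t)\ge1/16$ for $t_0\le t\le R^6/p$. These rounds contribute at least $\frac1{16}\log(R^2/3)$, which proves (8).

*Step 3: delay inherited from other signals.* Otherwise, let $t_1$ be the last $t\in[t_0,k-1]$ with $b(t)>1/16$. Consider three events.

1. $B(t_1)\ge wt_1/32$. We have $\mathbb EB(t_1)>wt_1/16$ and $\mathbb E[B(t_1)^2]\le\mathbb E[Q(t_1)^2]\le2(wt_1)^2$. The Paley–Zygmund inequality, $\mathbb P[B\ge\mathbb EB/2]\ge(\mathbb EB)^2/(4\mathbb E[B^2])$, gives this event probability at least $2^{-11}$.

2. $W(t)\le pt/R$ for all $t\ge t_0$. Write $W(t)=W(0)+\delta pt+Y(t)$, where $Y(t)$ is a sum of $t$ i.i.d. centered terms of variance at most $p$. For $t\ge t_0$, we have $1+\delta pt\le pt/(2R)$. By Doob's inequality for the reverse martingale $Y(t)/t$, this event fails with probability at most
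$$\mathbb P\Big[\sup_{t\ge t_0}\frac{|Y(t)|}t>\frac p{2R}\Big]\le\frac{4R^2}{pt_0}\le\frac4{R^2}.$$

3. $G(k-1)\ge0$. This event fails with probability at most $f(k)\le R^{-4}$.

For large $R$, their intersection $F$ has probability at least $2^{-12}$.

On $F$, let $t^*$ be the last $t\in[t_1,k-1]$ with $B(t)\ge wt/32$. For $t^*\le t<Rt^*/192$, (5) gives
$$G(t)\le\frac{pt}R-\frac{wt^*}{64}<0 .$$
The third event then forces $Rt^*/192\le k-1$.

Let $\chi(t)$ indicate that $F$ occurs and $t^*<t<Rt^*/192$. It vanishes unless $t_1<t<k$. When $\chi(t)=1$, we have both $G(t)<0$ and $B(t)<wt/32$. Using Lemma 4(b) with $t'=t$ when $\chi(t)=0$, we obtain, for $t_1<t<k$,
$$\mathbb 1\{G(t)<0\}-\frac{B(t)}{wt}\ge\frac{\chi(t)}2-\xi .$$
Taking expectations gives $f(t+1)-b(t)\ge\mathbb E\chi(t)/2-\zeta(t)$. Since $b(t)\le1/16$ in these rounds,
$$D(t)=\min\{\tfrac18-b(t),\,f(t+1)-b(t)\}\ge\tfrac1{16}\mathbb E\chi(t)-\zeta(t).$$
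On $F$, we have $\sum_t\chi(t)/(t+1)\ge\log(R/576)\ge\frac12\log R$. Together with $\mathbb P[F]\ge2^{-12}$, this proves (8). ∎

### Proof of Theorem 2

Throughout, $\epsilon$ is sufficiently small in terms of $n$ and $q$, so Lemma 3 applies.

(a) Every live signal of a receiver $i\ge2$ has $w_s=p_s^+$ and satisfies
$$f_s(t'+1)\ge\tfrac18b_s(t)-126\,\delta_s\,t'/t\quad\text{for }1\le t\le t'. \tag{9}$$
If $\delta_s>1/8$, the right side is negative. If $\delta_s\le1/8$ and $\delta_s^2p_st'\le1/64$, Lemma 4(a) gives $f_s(t'+1)\ge1/8$. In the remaining case, Lemma 4(b) applies and $15/\sqrt{p_st'}\le120\delta_s$.

Define $\Phi_i(t)=\sum_{s\in U_i}p_s^+f_s(t)$. Lemmas 3 and 4(a) give
$$\Phi_i(t)\ge q/4-\epsilon-\epsilon\sqrt t. \tag{10}$$
Let $\alpha_i=q/16^i$. We claim that there are constants $c_i>0$ such that $\Phi_i(t)\ge\alpha_i$ for all $t\le T_i:=c_i\epsilon^{-(i+1)}$. For $i=1$, this follows from (10) with $c_1=(q/16)^2$.

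Assume the claim for $i<n$. For receiver $i+1$, round $1$ is covered by (10). For $1\le t'\le T_{i+1}$, put $t=\min\{t',\lfloor T_i\rfloor\}$. Each signal $r$ of receiver $i$ has $\sum_sw_{rs}=p_r^+$. Thus (3) and the third inequality of Lemma 3 give
$$\sum_{s\in U_{i+1}}p_s^+b_s(t)\ge\frac1t\sum_{j\le t}\Phi_i(j)-9\epsilon\ge\alpha_i-9\epsilon .$$
Summing (9) with weights $p_s^+$,
$$\Phi_{i+1}(t'+1)\ge\frac{\alpha_i-9\epsilon}8-126\max\Big\{\epsilon,\frac{2c_{i+1}}{c_i}\Big\}.$$
This is at least $\alpha_{i+1}$ when $c_{i+1}$ and $\epsilon$ are small, which proves the claim.

By Lemma 3, $\Phi_n(k)\le\epsilon<\alpha_n$. Hence $k>c_n\epsilon^{-(n+1)}$.

(b) In the cycle jury, both $w_r$ and $\sum_sw_{rs}$ lie in $\{p_r^+,p_r^-\}$. For live $r$, they therefore differ by at most $p_r\delta_r$. Since $0\le\tau_r\le\log k$, Lemma 3 gives
$$\sum_{s\in U}\Big(w_s\tau_s-\sum_rw_{rs}\tau_r\Big)\le\sum_{r\in U}\Big(w_r-\sum_{s\in U}w_{rs}\Big)\tau_r\le10n\epsilon\log k. \tag{11}$$

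Take $R=\epsilon^{-1/8}$. By Lemma 3 and Markov's inequality, each receiver's live signals with $\delta_s,f_s(k)\le R^{-4}=\sqrt\epsilon$ have total probability at least $q-4\epsilon-\sqrt\epsilon\ge q/2$. Summing Lemma 5 over $U$ and comparing with (11),
$$10n\epsilon\log k\ge\frac{c_0nq}{16}\log\frac1\epsilon-C_0n(1+\epsilon\log k).$$
For small $\epsilon$, this yields $\log k\ge c\,\epsilon^{-1}\log(1/\epsilon)$. ∎

### Proof of Corollary 1

For the upper bounds, apply Theorem 1 with $\epsilon$ a large constant multiple of the stated rate.

For the lower bounds, place a jury on a longest path of $\mathcal I$ in case (a), or on a cycle in case (b). Give all other receivers constant gain $1$ and no effect on anyone's payoff. Let $\epsilon$ be a small constant multiple of the stated rate. For large $k$, the conclusion of Theorem 2 then fails, so every scheme has $IR_k<2q-\epsilon$. ∎

### Proof of Proposition 1

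For each signal of level $\ell$, apply (4), at accuracy $\epsilon/2$, to the sums that start in round $(\ell-1)T+1$. With probability at least $1-\epsilon/2$, every such sum of $t\ge T$ terms is at least $\kappa t/2$. Assume this.

Suppose the permanent names of all levels below $\ell$ act in every round after $(\ell-1)T$. They are the names in use in those rounds, and a permanent name of level $\ell$ has no data from earlier rounds. Its score after round $(\ell-1)T+t$ is therefore at least $\kappa t/2-1>0$ for all $t\ge T$. So it acts in every round after $\ell T$.

By induction, all levels act after round $LT$. The ladder has value at least $OPT-\epsilon/2$, and the last step in the proof of Lemma 1 gives $IR_k\ge OPT-\epsilon$. The bound on $LT$ follows from $L=\mathcal O(N/(\eta\epsilon))$ and $\kappa=\eta\epsilon/(4L)$. ∎
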